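# Finite-Sample Optimality of the Empirical Likelihood Ratio Test with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Tewfik proposed an empirical likelihood ratio test for a null hypothesis given by bounds on the distribution function, and discussed its optimality through error exponents. We prove an optimality theorem that involves no limit. Let the null hypothesis be any convex set of distributions on any sample space, and let $s=\log(1/\alpha)$. With threshold $s-C\log^4(2+s)$, where $C$ is an absolute constant, the randomized empirical likelihood ratio test is at least as powerful as every test of level $\alpha$. This holds at every sample size and against every alternative, even when the competing test is designed for that alternative. Conversely, any test with this property must reject whenever the empirical likelihood ratio test with threshold $s$ does. For a class of constraints that includes distribution function bands of positive width, we obtain an explicit threshold correction of the optimal order $\log s$.

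## I. Introduction

This paper asks how much power is lost by using empirical likelihood [2] in place of the best test for the true alternative. Liu and Tewfik [1] introduced the empirical likelihood ratio test with distribution function constraints (ELRDF) for detection in uncertain noise. They compared it with robust Kolmogorov–Smirnov and Cramér–von Mises tests in experiments with ten observations. Their theoretical argument concerns exponential rates as the sample size grows. It covers only competitors whose false alarm constraint survives an enlargement of the rejection region.

On an alphabet of $d$ letters, a direct comparison is available. By the method of types, the randomized likelihood ratio test is as powerful as any test of level $e^{-s}$ once its threshold is lowered from $s$ by $(d-1)\log(n+1)$. This says nothing for continuous observations. We show that for a convex null hypothesis, the dependence on both $d$ and $n$ can be removed.

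### A. Our contribution

Firstly, we characterize empirical likelihood as the smallest test that matches the power envelope, up to a change of threshold that depends on the level alone (Theorem 1). No compactness, dominating measure, moment bound or bound on the number of constraints is assumed. The comparison of miss probabilities has no error term, so it remains informative however small they are.

Secondly, when the null hypothesis can place mass $b$ on any given point, a change of $\log(s/b)+6$ suffices (Theorem 2). A change of $\frac12\log s-O(1)$ is necessary even for a fair coin.

Thirdly, we apply these results to the ELRDF, to tests of a nonnegative mean, and to confidence regions.

### B. Related work

Hoeffding [3] proved that the multinomial likelihood ratio test has optimal error exponents. Its asymptotic distance from the power envelope was studied for finite-dimensional models in [4], [5]. On general alphabets, optimal exponents were obtained by quantization [6] or by smoothing [7], [8]. Kitamura [9] applied the smoothing method to empirical likelihood with moment constraints; see also [10], [11]. The argument in [1] follows this line. All these comparisons are asymptotic.

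For a known alternative, Huber and Strassen [12] found exactly optimal tests when the null is generated by a 2-alternating capacity. For general convex classes, the closest finite-sample work known to us is that of Vera-Sigüenza and Esposito [13]. They bound the optimal error using Rényi projections, and find its polynomial prefactor on a fixed finite alphabet. Their tests depend on the alternative class. Optimal expected log-evidence and Stein exponents for arbitrary nulls are characterized in [14], [15]. For a nonnegative mean, the empirical likelihood ratio was recently shown to be a valid p-value [16], [17], and [17] studies its asymptotic power. We know of no earlier exact comparison with the power envelope for arbitrary convex nulls.

Several of our tools are borrowed. That information and Rényi projections yield e-variables is standard [13], [14]. The uniform randomization resembles that of Bell and Cover [18]. Applying the sunflower lemma [19] to subsets with equal sums is an idea of Erdős and Sárközy [20]. We also use an inequality of Feige [21].

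Section II states the main theorem. Section III treats distribution function constraints, and Section IV discusses other tests. Examples appear in Section V and conclusions in Section VI. The proofs are in the appendices.

## II. Convex Constrained Detection Problem

### A. Problem formulation

Let $X_1,\dots,X_n$ be i.i.d. with distribution $Q$ on a measurable space $\mathcal X$ whose points are measurable. Let $F_e$ be their empirical measure. Given a nonempty convex set $\mathcal F$ of distributions, we test
$$\mathcal H_0:Q\in\mathcal F\qquad\text{against}\qquad\mathcal H_1:Q\notin\mathcal F .$$
Moment equalities and inequalities, bands of distribution functions, stochastic dominance over a given distribution, and Wasserstein balls all give convex sets.

A test is a measurable function $\phi:\mathcal X^n\to[0,1]$, the probability of declaring $\mathcal H_1$. We write $\mu f$ for $\int f\,d\mu$ and $\mu(f;H)$ for $\int_H f\,d\mu$. The probabilities of false alarm and miss are
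$$P_F(\phi)=\sup_{G\in\mathcal F}G^n\phi,\qquad P_M(\phi,Q)=Q^n(1-\phi).$$
A test $\psi$ **dominates level $\alpha$** if
$$P_M(\psi,Q)\le P_M(\phi,Q)\quad\text{for every }Q\text{ and every }\phi\text{ with }P_F(\phi)\le\alpha .$$
Here $\phi$ may be chosen with knowledge of $Q$, while $\psi$ may not.

### B. Solution

The negative logarithm of the empirical likelihood ratio is
$$T=-\log\sup_{G\in\mathcal F}\prod_{i=1}^n\frac{G\{X_i\}}{F_e\{X_i\}}=n\inf_{G\in\mathcal F}D(F_e\|G)\in[0,\infty],$$
where $D$ is the Kullback–Leibler divergence. The distribution $G$ may put mass outside the sample. We consider the test
$$\psi_t=\min\{1,e^{T-t}\}.$$
Equivalently, it declares $\mathcal H_1$ when $T$ plus an independent standard exponential variable is at least $t$. We assume that $T$ is measurable. Otherwise, our domination results hold for every measurable test that is at least $\psi_t$.

### C. Finite-sample optimality

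**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every $\mathcal X$, every convex $\mathcal F$, every $n\ge1$ and every $s>0$.*

1. *If $t\le s-C\log^4(2+s)$, then $\psi_t$ dominates level $e^{-s}$.*
2. *Every test that dominates level $e^{-s}$ equals one on $\{T\ge s\}$.*

The proof is in Appendix A. It starts from the samples on which a competitor rejects more often than $\psi_t$, and marks each observation with its empirical likelihood weight. Resampling the marked observations produces a region on which $\psi_t$ regains at least as much power as it lost.

The theorem does not assert that $P_F(\psi_t)$ is close to $e^{-s}$. That depends on $\mathcal F$. Part 2 shows that the false alarms on $\{T\ge s\}$ are shared by every dominating test. Sections III and V bound $P_F(\psi_t)$ in two cases.

Randomization can be removed at a small cost. For $d>0$ we have $\mathbf 1\{T\le t-d\}\le(1-\psi_t)/(1-e^{-d})$. Thus, for $t$ as in part 1, the ordinary test satisfies
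$$Q^n(T\le t-d)\le\frac{P_M(\phi,Q)}{1-e^{-d}}\tag{1}$$
for every $Q$ and every $\phi$ of level $e^{-s}$.

## III. Distribution Function Constraints

Call $\mathcal F$ **$b$-rich**, where $b>0$, if $\sup_{G\in\mathcal F}G\{y\}\ge b$ for every $y\in\mathcal X$.

**Theorem 2.** *If $\mathcal F$ is convex and $b$-rich, $s\ge1$, and $t\le s-\log(s/b)-6$, then $\psi_t$ dominates level $e^{-s}$ for every $n$.*

The proof is in Appendix B.

Now let $F_l,F_u:\mathbb R\to[0,1]$ be continuous and nondecreasing, with $F_l(-\infty)=0$, $F_u(\infty)=1$ and $F_u-F_l\ge b$. Let
$$\mathcal F=\{G:F_l\le G\le F_u\}.\tag{2}$$
A Kolmogorov ball of radius $b$ about a continuous distribution is an example. The ELRDF of [1] uses the statistic
$$T^*=-\log\max\Big\{\prod_i nw_i:\ w_i\ge0,\ \sum_i w_i=1,\ F_l(X_{(i)})\le\sum_{j\le i}w_j\le F_u(X_{(i)})\text{ for }i<n\Big\}.$$

**Lemma 1.** *The set (2) is $b$-rich, and*
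$$T^*\le T\le T^*+1+(1+b^{-1})\log(n/b),$$
$$\log\sup_{G\in\mathcal F}G^ne^{T}\le2\lceil\sqrt n\rceil\log(n+1)+2\sqrt n/b .$$

The proof is in Appendix C. Since $\psi_t\le e^{T-t}$, Theorem 2 and Lemma 1 give the following.

**Corollary 1.** *Let $\eta>0$ and $t_n=n\eta-\log(n\eta/b)-(1+b^{-1})\log(n/b)-7$. For the constraint (2), the test $\min\{1,e^{T^*-t_n}\}$ dominates level $e^{-n\eta}$ for every $n\ge1/\eta$. Its false alarm probability is at most $e^{-n\eta+o(n)}$.*

Some condition on the width is needed. For the degenerate constraint, in which $F_l=F_u$ is continuous, $T$ is identically infinite. By Theorem 1, only the test that always rejects is dominating. Moreover, $T^*$ is then a log-spacings statistic, and $T^*/n$ tends in probability to Euler's constant under the null [22]. The false alarm assertion in [1, Theorem 1] therefore does not hold for this constraint when $0<\eta<0.577$.

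## IV. Other Robust Goodness-of-Fit Tests

The robust Kolmogorov–Smirnov and Cramér–von Mises tests considered in [1] are particular choices of $\phi$. If either is calibrated to level $e^{-n\eta}$, it cannot have a smaller miss probability than the test of Corollary 1 at any alternative. The false alarm probabilities in this comparison are not equal. It is therefore consistent with the experiment in [1] in which the Cramér–von Mises test has the better ROC curve.

There is also a consequence for some nonconvex constraints. Suppose that $\mathcal F$ is a union of $N$ convex sets. Then $T$ is the minimum of their $N$ statistics. A union bound and Theorem 1 give
$$P_M(\psi_t,Q)\le N\,P_M(\phi,Q)$$
for $t$ as in part 1, every $Q$, and every $\phi$ of level $e^{-s}$.

## V. Examples

**Example 1 (Nonnegative mean).** Let $\mathcal F$ consist of the distributions on $[0,\infty)$ with mean at most one. It is not $b$-rich for any $b$. By [16] and [17, Theorem 3.1], $G^n(T\ge v)\le e^{-v}$ for all $G\in\mathcal F$, all $n$ and all $v\ge0$. Integration gives $P_F(\psi_t)\le(1+t)e^{-t}$ for $t\ge0$. Hence, for small $\alpha$, one test of level
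$$\alpha\exp\{O((\log\log(1/\alpha))^4)\}$$
is as powerful as every test of level $\alpha$. The bound is uniform in $n$, and the alternatives may have arbitrary tails. ∎

**Example 2 (Confidence regions).** Let $\theta(G)$ be a parameter with convex level sets, such as a mean or the solution of an estimating equation. Invert the tests $\psi_t$ of Theorem 1. Under every $Q$, the resulting region contains any given parameter value with no greater probability than does any region with guaranteed coverage $1-e^{-s}$. For jointly measurable regions, integration over the parameter as in [23] shows that its expected volume is also no greater. ∎

**Example 3 (A correction is necessary).** Let the null be a fair coin, which is $\frac12$-rich. The argument for part 2 of Theorem 1 shows that a dominating test equals one on the rejection region of the nonrandomized one-sided binomial test of level $e^{-s}$. As $n\to\infty$, the value of $T$ at the boundary of this region tends to $z^2/2$, where $z$ is the upper $e^{-s}$ quantile of the standard normal law. For large $s$, $z^2/2=s-\frac12\log s+O(1)$. So the order of the correction in Theorem 2 is optimal. ∎

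**Example 4 (Convexity cannot be dropped).** Let $\mathcal F$ consist of the uniform distributions on $n$-point subsets of $[0,1]$. The test that rejects when all observations are distinct has level $n!/n^n=e^{-n+o(n)}$. It has power one against Lebesgue measure. On such samples $T=0$, so $\psi_t$ dominates this level only if $t\le0$. ∎

## VI. Conclusion

For every convex null hypothesis, a test that matches the power envelope at level $e^{-s}$ must contain the empirical likelihood rejection region at threshold $s$. The randomized empirical likelihood test matches that envelope after its threshold is lowered by $O(\log^4(2+s))$. Neither statement depends on the sample size or the sample space. For rich constraints the correction has order $\log s$. We do not know whether this order suffices for all convex constraints.

## Appendix A: Proof of Theorem 1

### A. Reduction to a finite alphabet

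Let $Q_k$ be the empirical measure of $k$ draws from $Q$. The mixture $\mathbb E\,Q_k^n$ is within $n^2/k$ of $Q^n$ in total variation. It therefore suffices to prove $Q^n\psi_t\ge Q^n\phi$ when $Q$ has finite support $A$.

Let $\mathcal P$ be the closure of $\{(G\{y\})_{y\in A}:G\in\mathcal F\}$. This is a compact convex set of subprobability vectors. On $A^n$ we have $T=n\min_{P\in\mathcal P}D(F_e\|P)$. If $\phi$ has level $e^{-s}$, then $P^n\phi\le e^{-s}$ for all $P\in\mathcal P$.

Call $h:A\to[0,\infty)$ an *e-variable* if $Ph\le1$ for all $P\in\mathcal P$. The arithmetic-geometric mean inequality gives $\prod_i h(x_i)P(x_i)/F_e(x_i)\le(Ph)^n$. Hence every e-variable satisfies
$$T(x)\ge S_h(x):=\sum_i\log h(x_i).\tag{3}$$

Let $R$ be a probability vector, and suppose that $P$ minimizes $D(R\|\cdot)$ over $\mathcal P$ with a finite minimum. We call $P$ a projection of $R$. Put $h=R/P$ on the support of $R$ and $h=0$ elsewhere. Differentiating along $(1-\epsilon)P+\epsilon P'$, for $P'\in\mathcal P$, shows that $h$ is an e-variable.

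### B. Proof of part 2

Suppose that $T(x)\ge s$, and let $A$ be the set of values in $x$. There is an e-variable $h>0$ on $A$ with $S_h(x)\ge s$. If $T(x)<\infty$, take the one obtained by projecting $F_e$. If $T(x)=\infty$, convexity implies that some $x_i$ has mass zero under all of $\mathcal F$. Then take $h=e^s$ at this point and $h=1$ at the other points.

Extend $h$ by zero outside $A$. The test $\mathbf 1\{S_h\ge s\}$ has level $e^{-s}$ by Markov's inequality. Choose $s'<s$ that is at least every value of $S_h$ on $A^n$ below $s$. If $\psi$ is dominating, comparison under $Q\propto h^\gamma$, $\gamma>0$, gives
$$(1-\psi(x))e^{\gamma s}\le|A|^ne^{\gamma s'}.$$
Letting $\gamma\to\infty$ yields $\psi(x)=1$. ∎

### C. Marked samples

We turn to part 1. Fix $Q$ with finite support $A$ and a test $\phi$ of level $e^{-s}$, and write $\psi=\psi_t$. If $t\le0$, then $\psi=1$. By enlarging $C$, we may thus assume that $0<t\le s$ and that $s$ exceeds any required absolute constant. Put $\lambda=\log s$. All implied constants below are absolute and do not depend on $C$.

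For each $x\in A^n$ with $T(x)<t$, fix a projection $G_x$ of its empirical measure. Give $x_i$ the *mark*
$$u_i=\log\frac{F_e(x_i)}{G_x(x_i)}.$$
Then
$$\sum_iu_i=T(x)<t,\qquad\frac1n\sum_{i:x_i=y}e^{-u_i}\le G_x(y)\quad(y\in A).\tag{4}$$

To any probability law $\nu$ on these samples we attach the following objects.

- $\tilde R$ is the law of $(x_I,u_I)$, where $x\sim\nu$ and $I$ is an independent uniform index. Its first marginal is $R$.
- $P$ is a projection of $R$, and $h$ is the corresponding e-variable.
- For $n$ independent draws from $\tilde R$, $U$ is the sum of the drawn marks, $S=S_h$, and $\Lambda=\log(Q^n/P^n)$.

The projection exists because $\mathbb E_\nu G_x\in\mathcal P$ and, by joint convexity, $nD(R\|\mathbb E_\nu G_x)\le t$. This and (4) give, for one draw from $\tilde R$,
$$\mathbb E[he^{-u}]\le1,\qquad\mathbb E[1/h]\le1,\qquad0\le n\mathbb E\log h\le t,\qquad n\mathbb Eu\le t.\tag{5}$$

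**Lemma 2.** *Suppose that $L\ge0$, $t+3L+1\le s$, and $\tilde R^n(U\le t+L,\ \Lambda\ge c)\ge2e^{-L}$. Then*
$$Q^n(\psi-\phi)_+\ge e^{c-t-3L-1}.$$

*Proof.* By (5) and Markov's inequality, $\tilde R^n(S>U+L)\le e^{-L}$. Thus the set
$$H=\{x\in(\operatorname{supp}R)^n:S\le t+2L,\ \Lambda\ge c\}$$
has $R^n(H)\ge e^{-L}$. By (3), $\psi\ge e^{S-t-2L}$ on $H$. Since $e^SP^n=R^n$,
$$P^n(\psi-\phi;H)\ge e^{-t-3L}-e^{-s}\ge e^{-t-3L-1}.$$
Finally, $Q^n\ge e^cP^n$ on $H$. ∎

### D. Arranging the observations

Let $g(u)=e^{-u}-1+u$. We have $g(u)\ge\frac13\min(u^2,|u|)$, and (4) gives $\sum_ig(u_i)\le s$. Call an observation *small* if $|u_i|\le1$ and *large* otherwise. Then
$$\sum_{\rm small}u_i^2\le3s,\qquad\sum_{\rm large}|u_i|\le3s.\tag{6}$$
There are at most $3s$ large observations. Give each the integer *label* $\lceil su_i\rceil$. The label sum of any set of them has absolute value at most $4s^2$. Put $r=\lceil\log_2(9s^2)\rceil$.

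**Lemma 3.** *The large observations can be partitioned into rectangular arrays so that, within each array, all rows have the same label sum. Each array has at most $r$ columns, and the total number of columns is $O(\lambda^3)$.*

*Proof.* The sunflower lemma [19] states that any family of more than $r!(k-1)^r$ distinct $r$-sets contains $k$ sets whose pairwise intersections all coincide.

Suppose that $N>2r^2$ large observations remain. At least $\binom Nr2^{-r}\ge(N/(2r))^r$ of the $r$-subsets of their indices have one common label sum. Apply the sunflower lemma with $k=\lceil N/(2r^2)\rceil\ge2$. Deleting the common intersection leaves $k$ disjoint sets of one size $r'\ge1$ with equal label sums. Use them as the rows of an array.

At most $N\exp(-r'/(2r^2))$ observations now remain. Repeating this step uses at most $2r^2\log(3s)+r$ columns. The at most $2r^2$ observations left at the end become $1\times1$ arrays. ∎

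Fix such an arrangement for every sample. Its *pattern* is the list of triples $(m_j,r_j,k_j)$, $j\ge1$, giving the number of rows, the number of columns and the row label sum of each array. There are $e^{O(\lambda^4)}$ patterns.

The small observations form array $0$, with $m_0$ rows and one column. It is omitted if $m_0=0$. Put $\omega=s^{-1}\sum_{j\ge1}m_jk_j$. Rounding changes each large mark by at most $1/s$, so
$$\sum_{\rm small}u_i\le t-\omega+3.\tag{7}$$

### E. Resampling

Let $\nu$ be supported on samples with one pattern. Let $f$ be any real function on the support of $R$. Define $\xi_j$ as the sum of $f$ over a uniformly chosen row of array $j$ of a sample drawn from $\nu$. Put $p=s^{-6}$, and let $q_j$ be the largest number with $m_j\Pr(\xi_j\ge q_j)\ge p$.

**Lemma 4.** *With $\tilde R^n$-probability at least $e^{-O(\lambda^4)}$, we have $U\le t+16$ and*
$$\sum_if(x_i)\ge nRf-\sum_jm_j\mathbb E(\xi_j-q_j)_++\frac12\sum_j\mathbb E(q_j-\xi_j)_+ .\tag{8}$$

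*Proof.* For a row of array $j$, write $Z=(q_j-\xi_j)_+$ and $\mu_j=\mathbb EZ$. The right side of (8) equals $\sum_jc_j$, where
$$c_j=m_jq_j-(m_j-\tfrac12)\mu_j .$$
Any $m_j$ rows with $\sum Z\le(m_j-\frac12)\mu_j$ have $f$-sum at least $c_j$.

*Step 1: Fixing the column counts.* Let $\rho_{jl}$ be the law of the $l$th marked entry in a random row of array $j$. Then $n\tilde R=\sum_{j,l}m_j\rho_{jl}$. Generate each draw from $\tilde R$ by choosing column $(j,l)$ with probability $m_j/n$ and then drawing from $\rho_{jl}$.

Let $\kappa_m=m^me^{-m}/m!$. This sequence decreases, and $1/(e\sqrt m)\le\kappa_m\le1$. Every column $(j,l)$ is chosen exactly $m_j$ times with probability
$$\kappa_n^{-1}\prod_{j,l}\kappa_{m_j}\ge\prod_{j\ge1}\kappa_{m_j}^{r_j}\ge e^{-O(\lambda^4)}.$$
Condition on this event. The arrays are now filled with independent entries, and we can treat them separately.

*Step 2: An array of large observations.* Fix $j\ge1$. First consider an auxiliary array whose $m_j$ rows are independent copies of a random row of array $j$. Its total label sum is always $m_jk_j$. Its first row has $Z=0$ with probability at least $p/m_j$. By Markov's inequality, the other rows have $\sum Z\le(m_j-\frac12)\mu_j$ with probability at least $1/(2m_j)$. Thus its $f$-sum is at least $c_j$ with probability at least $\pi=p/(2m_j^2)$.

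Let $V_l$ and $W_l$ be the label sum and the $f$-sum of column $l$. Each $V_l$ takes at most $25s^3$ values. Put $\delta=\pi/(50rs^3)$. Call $(v,w)$ *rare* for column $l$ if
$$\Pr(V_l=v,\ W_l\ge w)<\delta .$$
For fixed $l$ and $v$, the rare outcomes have total probability less than $\delta$. So some column has a rare outcome with probability at most $\pi/2$. Consequently there are pairs $(v_l,w_l)$, none rare, with
$$\sum_lv_l=m_jk_j,\qquad\sum_lw_l\ge c_j .$$

Each column of the auxiliary array has law $\rho_{jl}^{m_j}$, just as in Step 1. In Step 1 the columns are independent. There, $V_l=v_l$ and $W_l\ge w_l$ hold for all $l$ with probability at least $\delta^{r_j}=e^{-O(r_j\lambda)}$.

Multiplying over $j\ge1$, with probability at least $e^{-O(\lambda^4)}$ the large entries have mark sum at most $\omega$ and $f$-sum at least $\sum_{j\ge1}c_j$.

*Step 3: The small observations.* Write $m=m_0$, $k=m-1$ and $\mu=\mu_0$. By (6) and (7), a draw from $\rho_{01}$ satisfies
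$$|u|\le1,\qquad m\mathbb Eu^2\le3s,\qquad m\mathbb Eu\le t-\omega+3 .$$
For an integer $d\ge0$, let $E_d$ be the event that $2^dk$ independent draws satisfy
$$2^{-d}\sum u_i\le k\mathbb Eu+1+10\cdot2^{-d},\qquad2^{-d}\sum Z_i\le(k+\tfrac12)\mu,\qquad\sum u_i^2\le s^4 .$$

Feige's inequality [21] implies that $N$ independent nonnegative variables of mean $\mu$ have sum at most $(N+1)\mu$ with probability at least $1/13$. Choose $d$ with $s^2\le2^d<2s^2$. The second condition then holds with probability at least $1/13$. The first fails with probability at most $3/s$ by Chebyshev's inequality, and the third with probability at most $6/s$ by Markov's inequality. So $\Pr(E_d)\ge1/20$ for this $d$.

Next we show that $\Pr(E_{d-1})\ge\Pr(E_d)/(2s^2)$ for all $d\ge1$. Pair consecutive draws and keep one from each pair by a fair coin. The kept draws are i.i.d. Given an outcome in $E_d$, the kept mark sum minus the discarded mark sum is a sum $\Delta$ of independent symmetric terms bounded by $2$. Its variance $v$ is at most $2s^4$.

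If $v\le50$, Chebyshev's inequality gives $\Pr(|\Delta|\le10)\ge\frac12$. Otherwise the Berry–Esseen inequality, with constant one, gives
$$\Pr(|\Delta|\le10)\ge\frac{5.9}{\sqrt v}-\frac4{\sqrt v}\ge s^{-2}.$$
Reversing all coins preserves $|\Delta|$ and exchanges the kept and discarded draws. Hence, with conditional probability at least $1/(2s^2)$, both $|\Delta|\le10$ and the kept $Z$-sum is at most half the total. The kept draws then satisfy $E_{d-1}$.

Iteration gives $\Pr(E_0)\ge e^{-O(\lambda^2)}$. Append one more independent draw, conditioned on $Z=0$. On $E_0$, the resulting $m$ draws satisfy
$$\sum u_i\le m\mathbb Eu+13\le t-\omega+16,\qquad\sum f(x_i)\ge c_0 .\tag{9}$$
After a random permutation, their law has density $\#\{i:Z_i=0\}/(m\Pr(Z=0))$ with respect to $\rho_{01}^m$. This density has second moment at most $1+1/p$. By the Cauchy–Schwarz inequality, (9) has $\rho_{01}^m$-probability at least $\Pr(E_0)^2/(1+1/p)\ge e^{-O(\lambda^2)}$.

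The three steps together prove the lemma. ∎

We need a bound on the subtracted terms in (8). Suppose that, for some $a\in\mathbb R$ and $\sigma>0$,
$$m_j\Pr(\xi_j\ge a)\ge p,\qquad m_j\Pr(\xi_j>a+z)\le(\sigma/z)^2\quad\text{for }z\ge\sigma.\tag{10}$$
Then $q_j\ge a$. Also $m_j\Pr(\xi_j>q_j+z)\le p$ for all $z>0$. Integrating this tail and splitting at $z=\sigma/\sqrt p$ gives
$$m_j\mathbb E(\xi_j-q_j)_+\le2\sigma\sqrt p=2\sigma/s^3 .\tag{11}$$

### F. Proof of part 1

Let $M=Q^n(\phi-\psi)_+$. We must show that $Q^n(\psi-\phi)_+\ge M$, and we may assume $M>0$.

The measure $(\phi-\psi)_+Q^n$ is supported on $\{T<t\}$. Its restriction to some pattern has mass $M_1\ge Me^{-O(\lambda^4)}$. Let $\nu$ be the normalized restriction, so that
$$M_1\nu\le\phi\,Q^n\le Q^n.\tag{12}$$
We will show that the objects attached to $\nu$, or to a reweighting of $\nu$, satisfy
$$\tilde R^n\big(U\le t+16,\ \Lambda\ge\log M_1+s-1\big)\ge e^{-O(\lambda^4)}.\tag{13}$$
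For large enough $C$, Lemma 2 then applies with some $L=O(\lambda^4)$ and gives
$$Q^n(\psi-\phi)_+\ge M_1e^{s-t-3L-2}\ge M,$$
as required.

To prove (13), let $\zeta_j$ be the sum of $\log(Q/R)$ over a random row of array $j$ under $\nu$. Let $a_j$ be the largest number with $m_j\Pr(\zeta_j\ge a_j)\ge\frac12$. Then $\Pr(\zeta_j\le a_j)\ge\frac12$, and
$$N(z):=\max_jm_j\Pr(\zeta_j\ge a_j+z)<\tfrac12\qquad(z>0).$$

*Case 1: $z^2N(z)\le s^4$ for all $z>0$.* Apply Lemma 4 with $f=\log(Q/P)$. Then $\xi_j=\zeta_j+\theta_j$, where $\theta_j$ is the row sum of $\log h$.

By (5), $n\mathbb Eg(\log h)\le s$ and $n\mathbb Eg(u-\log h)\le s$. Since $g\ge0$ and $g(v)\ge v^2/2$ for $v\le0$,
$$n\mathbb E(\log h)_-^2\le2s,\qquad n\mathbb E(\log h-u)_+^2\le2s .$$
Also $n\mathbb Eu^2\le3s+9s^2$ by (6). Hence $n\mathbb E(\log h)^2=O(s^2)$, and
$$m_j\mathbb E\theta_j^2\le r\,n\mathbb E(\log h)^2\le s^3 .$$
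It follows that $m_j\Pr(\xi_j\ge a_j-s^2)\ge\frac12-\frac1s$. For $z\ge4s^2$,
$$m_j\Pr(\xi_j>a_j-s^2+z)\le N(z/2)+m_j\Pr(\theta_j>z/4)\le\frac{4s^4+16s^3}{z^2}.$$
Thus (10) holds with $a=a_j-s^2$ and $\sigma=4s^2$. By (11), the subtracted sum in (8) is $O(\lambda^3/s)\le1$.

By (12) and Jensen's inequality,
$$e^{-s}\ge P^n\phi\ge M_1\mathbb E_\nu e^{-\Lambda}\ge M_1e^{-nRf}.$$
So $nRf\ge\log M_1+s$, and Lemma 4 gives (13).

*Case 2: $z^2N(z)>s^4$ for some $z$.* Here some rare rows are much more likely under $Q$ than typical rows, and we increase their weight.

The function $N$ is a left-continuous nonincreasing step function that vanishes for large $z$. So $z^2N(z)$ attains its maximum at some $\Gamma$. We have $\Gamma>s^2$ and $2/N(\Gamma)\le\Gamma^2$. Let $j^*$ attain the maximum defining $N(\Gamma)$. Let $B$ be the set of samples in which some row of array $j^*$ has $\log(Q/R)$-sum at least $a_{j^*}+\Gamma$. Then $\nu(B)\le N(\Gamma)$. Define
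$$\nu'\propto\big(1+\mathbf 1_B/N(\Gamma)\big)\nu .$$
The normalizing constant lies in $[1,2]$, so
$$\tfrac12\le\frac{d\nu'}{d\nu}\le\frac2{N(\Gamma)}\le\Gamma^2.\tag{14}$$
Use primes for probabilities and objects attached to $\nu'$. The bounds (14) also hold for $R'/R$ and for the laws of random rows.

Apply Lemma 4 to $\nu'$ with $f=\log(Q/R')$, keeping $\zeta_j$ as the row sum of $\log(Q/R)$. On every row,
$$|\xi_j-\zeta_j|\le2r\log\Gamma\le\Gamma/10 .$$
By (14) and the choice of $\Gamma$,
$$m_j{\Pr}'(\zeta_j\ge a_j)\ge\tfrac14,\qquad m_j{\Pr}'(\zeta_j\ge a_j+z)\le\frac{2N(z)}{N(\Gamma)}\le\frac{2\Gamma^2}{z^2}.$$
Thus (10) holds with $a=a_j-\Gamma/10$ and $\sigma=2\Gamma$. The subtracted sum in (8) is $O(\lambda^3\Gamma/s^3)\le\Gamma/20$.

On $B$ we have $d\nu'/d\nu\ge1/(2N(\Gamma))$. Hence $m_{j^*}\Pr'(\zeta_{j^*}\ge a_{j^*}+\Gamma)\ge\frac12$, and so $q_{j^*}\ge a_{j^*}+0.9\Gamma$. On the other hand, $\Pr'(\xi_{j^*}\le a_{j^*}+0.1\Gamma)\ge\frac14$. The last term of (8) is therefore at least $\Gamma/10$.

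Finally, (12), (14) and Jensen's inequality give
$$1\ge M_1\Gamma^{-2}\,\mathbb E_{\nu'}\big[(R')^n/Q^n\big]\ge M_1\Gamma^{-2}e^{-nR'f}.$$
The right side of (8) is thus at least
$$\log M_1-2\log\Gamma+\Gamma/20\ge\log M_1+2s .$$
Now $\Lambda'=\sum_if(x_i)+S'$, and (5) gives $(R')^n(S'<-s)\le e^{-s}$. For large $s$, this is less than half the probability supplied by Lemma 4. So (13) holds for $\nu'$. ∎

## Appendix B: Proof of Theorem 2

Use the reduction in Appendix A-A, and fix $\phi$ of level $e^{-s}$. Every e-variable is at most $1/b$, and $\mathcal P$ contains a positive vector.

For $\gamma>0$, let $P_\gamma$ maximize
$$\sum_yQ(y)\int_1^{P(y)/Q(y)}v^{-\gamma}\,dv$$
over $\mathcal P$. The objective is strictly concave and has infinite slope at a zero coordinate. So $P_\gamma$ is unique and positive. It is continuous in $\gamma$ by compactness and uniqueness.

Let $h_\gamma\propto(Q/P_\gamma)^\gamma$, normalized so that $R_\gamma=h_\gamma P_\gamma$ is a probability vector. The first-order condition shows that $h_\gamma$ is an e-variable. Write $S=S_{h_\gamma}$. The sets
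$$\{\gamma:R_\gamma^n(S\ge t)\ge\tfrac12\},\qquad\{\gamma:R_\gamma^n(S\le t)\ge\tfrac12\}$$
are closed and cover $(0,\infty)$. Either one of them is the whole interval, or they intersect. In the first two cases below, we pass to a subsequence along which $(P_\gamma,h_\gamma,R_\gamma)$ converges to some $(P,h,R)$. The defining inequality persists in the limit.

*The first set is $(0,\infty)$.* Let $\gamma\to0$. If $P(y)>0$, then for every $y'$,
$$h_\gamma(y')/h_\gamma(y)\ge[Q(y')P_\gamma(y)]^\gamma\to1 .$$
So $R$ is supported on the minimizers of $h$. Since $R^n(S_h\ge t)\ge\frac12$, we have $S_h\ge t$ on all of $A^n$. By (3), $\psi_t=1$ there.

*The second set is $(0,\infty)$.* Let $\gamma\to\infty$, and put $\kappa=\min_yP(y)/Q(y)$. The limit $h$ vanishes wherever $P/Q>\kappa$. Since $Ph=1$, we have $\kappa>0$. Therefore
$$Q^n\psi_t\ge Q^n(e^{S_h-t};S_h\le t)\ge\tfrac12\kappa^{-n}e^{-t}\ge\kappa^{-n}P^n\phi\ge Q^n\phi .$$

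*The sets intersect.* Fix a common $\gamma$ and drop the subscript. Let $\pi=P^n(S\ge t)$, which is positive. It suffices to prove $\pi\ge e^{-s}$. Indeed, $S$ is an increasing function of $Q^n/P^n$, so the Neyman–Pearson argument then gives $Q^n\phi\le Q^n(S\ge t)\le Q^n\psi_t$.

Suppose that $\pi<e^{-s}$. Then $R^n(t\le S\le t+1)\le e^{t+1}\pi<\frac14$. Under $R^n$, the variable $W=\min\{1,(S-t)_+\}$ equals zero with probability at least $\frac12$ and one with probability at least $\frac14$. Its variance is at least $\frac18$.

Let $W^{(i)}$ result from replacing $x_i$ by an independent copy $x_i'$, and put $\Delta(y,y')=\log(h(y)/h(y'))$. The Efron–Stein inequality states that $\operatorname{Var}W\le\sum_i\mathbb E(W-W^{(i)})_+^2$. A decrease of $W$ requires $S>t$ and $S-\Delta(x_i,x_i')<t+1$. Hence
$$(W-W^{(i)})_+^2\le\mathbf 1\{S\ge t\}\,e^{t+1-S+\Delta}\min(1,\Delta_+)^2 .$$
Changing measure from $R$ to $P$ gives
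$$\frac18\le e^{t+1}P^n\Big(\sum_iv(x_i);S\ge t\Big),\qquad v(y)=h(y)\sum_{y'}P(y')\min\{1,\Delta(y,y')_+\}^2 .\tag{15}$$

We have $v\le1/b$. Since $\min(1,z)\le(1-e^{-z/2})/(1-e^{-1/2})$ for $z\ge0$,
$$Pv\le6.5\sum_{y,y'}P(y)P(y')\big(\sqrt{h(y)}-\sqrt{h(y')}\big)_+^2\le6.5(1-\rho^2),\qquad\rho=P\sqrt h .$$
Moreover, $\rho^n=R^ne^{-S/2}\ge\frac12e^{-t/2}$, so $n(1-\rho^2)\le t+\log4\le s$. Using $e^{bv}\le1+2bv$, we obtain $P^n\exp(b\sum_iv(x_i))\le e^{13s}$. Jensen's inequality on the event $\{S\ge t\}$ now gives
$$P^n\Big(\sum_iv(x_i);S\ge t\Big)\le\frac\pi b\Big(\log\frac1\pi+13s\Big)\le\frac{14s}be^{-s}.$$
With (15), this yields $\frac18\le14e^{-5}$, which is false. ∎

## Appendix C: Proof of Lemma 1

Put $J(y)=[F_l(y),F_u(y)]$. If a measurable map $q:(0,1)\to\mathbb R$ satisfies $v\in J(q(v))$ for all $v$, it sends the uniform law into $\mathcal F$. Indeed, $v<F_l(y)$ implies $q(v)\le y$, which in turn implies $v\le F_u(y)$. The quantile function of each member of $\mathcal F$ is such a map. Redefining one of them to equal $y$ on $J(y)$ proves $b$-richness.

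Given $G\in\mathcal F$, assign the cumulative weights $G(y-)+jG\{y\}/k$, $1\le j\le k$, to the $k$ copies of each sample value $y$. Raise the final cumulative weight to one. The resulting weights are feasible for $T^*$ and satisfy $nw_i\ge G\{X_{(i)}\}/F_e\{X_{(i)}\}$. Hence $T^*\le T$.

By richness and Appendix A-A, $T=\sum_i\log h(X_i)$ for an e-variable $h\le1/b$ supported on the sample. Define
$$f(v)=\max_ih(X_i)\mathbf 1\{v\in J(X_i)\}.$$
Choosing $q(v)$ to be a maximizing observation wherever $f(v)>0$ shows that $\int_0^1f\le1$. Each superlevel set of $f$ is a union of intervals of length at least $b$, so it has at most $1/b$ components.

Let $w$ be optimal for $T^*$, with partial sums $0=v_0\le\dots\le v_n=1$. Put $\bar f=\max(f,1/n)$ and $\ell_i=\inf_{[v_{i-1},v_i]}\bar f$. Since $\sum_i\ell_iw_i\le1+1/n$, the arithmetic-geometric mean inequality gives
$$\sum_i\log\ell_i\le T^*+1 .$$
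For $i<n$ we have $h(X_{(i)})\le\bar f(v_i)$. So $\sum_{i<n}\log(h(X_{(i)})/\ell_i)$ is at most the upward variation of $\log\bar f$, which is at most $b^{-1}\log(n/b)$. The term $i=n$ is at most $\log(n/b)$. This proves the upper bound on $T$.

For the last assertion, let $k=\lceil\sqrt n\rceil$. The level sets of $(\lfloor kF_l\rfloor,\lfloor kF_u\rfloor)$ partition $\mathbb R$ into at most $2k+1$ cells. Let $\bar h$ equal the maximum of $h$ on each cell. Enlarging every $J(X_i)$ by $1/k$ at both ends multiplies the measure of each superlevel set of $f$ by at most $1+2/(kb)$. Using the quantile function of $G\in\mathcal F$, we get $G\bar h\le1+2/(kb)$.

Let $\hat p$ and $p$ be the cell distributions of $F_e$ and $G$. Jensen's inequality gives
$$T\le\sum_i\log\bar h(X_i)\le nD(\hat p\|p)+\frac{2n}{kb}.$$
There are at most $(n+1)^{2k}$ types $\hat p$, and each has probability at most $e^{-nD(\hat p\|p)}$. Summing over them completes the proof. ∎
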